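# PRIVATE SIGNALS FORCE EXPONENTIAL WORST-CASE SENSITIVITY ON EVERY ACCURATE ZERO-SUM SOLVER

Claude

*Autonomous unpublished manuscript*

## Abstract

Double oracle and policy-space response oracles solve a zero-sum game through a sequence of small meta-games. Solving each meta-game for a quantal-response equilibrium (QRE) makes one round Lipschitz in the payoffs, provided the populations and anchors are held fixed. We ask whether any method can drop that proviso. We study depth-two games: chance draws a state, each player sees a signal and picks a bit, and payoffs lie in $[-1,1]$. With public or independent signals, exploitability $\varepsilon$ is compatible with a Lipschitz constant polynomial in $1/\varepsilon$ at every information set. With correlated private signals this can fail exponentially. For each small $\varepsilon$ we construct a game tree on which every solver with exploitability at most $\varepsilon$ moves some action probability from at most $0.1$ to at least $0.9$, under some change of at most $\exp(-\Omega(1/(\varepsilon\log(1/\varepsilon))))$ in each payoff.

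More generally, measure payoffs in $L_q$ and behavior in $L_p$, with $p\le q$ and both norms weighted by chance. Let $\gamma$ be the distance from $1/2$ to $[1/q,1/p]$. The best Lipschitz constant valid for games of all sizes is $\Theta(1/\varepsilon)$ when $\gamma=0$. When $\gamma>0$ and $\varepsilon$ is small, it lies between $\exp(\gamma/(200\,\varepsilon\log(1/\varepsilon)))$ and $\exp(3\gamma/\varepsilon)$. The upper bound comes from an anchored iteration stopped early. In these norms the uniformly anchored QRE, at a fixed low temperature, admits no size-independent bound at all.

## 1 Introduction

Double oracle (McMahan et al., 2003) and policy-space response oracles (PSRO) (Lanctot et al., 2017) alternate between solving a meta-game over two populations of strategies and enlarging the populations with best responses. Payoffs are usually estimated, so one would like the result to depend stably on them. Exact Nash equilibria do not.

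*Perturbed Meta-Solvers Escape the Worst Case of Double Oracle* (Anonymous, 2026) replaces exact Nash by an anchored QRE at temperature $\tau$. Its Theorem 6.1 shows that the weights on the populations move, in $\ell_1$, by at most $2/\tau$ times the largest payoff error. With uniform anchors and populations of size $n\ge2$, the temperature $\varepsilon/(2\log n)$ solves the meta-game to accuracy $\varepsilon$. In a depth-two game, every action probability then moves by at most $O(\varepsilon^{-1}\log n)$ times the payoff error, however many states there are.

That guarantee covers one round with the populations and anchors frozen. The natural improvement is a comparable bound for the entire map from payoffs to final behavior. On the depth-two games for which that paper proves its round bound, where both players see the state, a solver with such a bound exists.

This paper shows that the improvement is impossible once the players see correlated private signals. The obstruction applies to every method that guarantees small exploitability, whatever its meta-solver, oracle, randomization or running time.

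The construction uses player 2 to audit a fast Hadamard transform carried out by player 1's strategy. Orthogonal gates do not amplify errors in the Euclidean norm, so exploitability $\varepsilon$ is enough to enforce nearly $1/\varepsilon$ layers of the transform. Each layer can nevertheless multiply a uniformly small perturbation by $\sqrt2$.

**Contributions.** All results concern depth-two games with binary actions and worst-case payoff perturbations.

1. **An exponential lower bound for every solver.** On an explicit family, every accurate solver reverses a decision under an exponentially small payoff change. It also amplifies a change in a single state exponentially (Theorem 4.3).

2. **The exact range of norms that allow polynomial stability.** The monotonicity argument behind the QRE bound extends to $L_2$ payoff errors and $L_2$ behavior. Strengthening either norm further costs a factor exponential in $1/\varepsilon$, up to a logarithm in the exponent (Theorem 5.4). An anchored iteration nearly attains the lower bound, while the low-temperature QRE has unbounded sensitivity (Theorems 5.2 and 5.3).

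3. **Consequences for population methods.** The per-round bound does not extend to the PSRO loop. With dependent simulation errors, a solver applied to averaged payoffs can need exponentially many simulations to produce reproducible behavior (Section 6).

## 2 Related Work

**Double oracle and perturbed meta-solvers.** Zhang & Sandholm (2024) prove an exponential round bound, under adversarial selections, on depth-two games with a public state. Anonymous (2026) and Li & Huang (2026) show that interior meta-solvers take linearly many rounds on that family. Both state the $2/\tau$ bound at a fixed anchor, which rests on strong monotonicity (Sokota et al., 2023). Neither proves a sensitivity lower bound for arbitrary solvers.

**Accuracy against smoothness.** The closest lower bound is due to Epasto et al. (2020), who study a single player choosing among $n$ options. At accuracy $\varepsilon$, the optimal $\ell_\infty\to\ell_1$ constant is $\Theta(\varepsilon^{-1}\log n)$, and no other pair of $\ell_p$ norms costs more. We take from them the idea of varying both norms. Fleming & Yoshida (2024) prove sensitivity lower bounds for discrete approximation problems. Liu et al. (2025) prove impossibility results for private equilibrium computation in polymatrix games. To our knowledge, no sensitivity lower bound superpolynomial in $1/\varepsilon$ was known for zero-sum solvers in our setting.

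**Circuits as sparse linear systems.** Unrolling a circuit into a sparse matrix is the clock construction used by Harrow et al. (2009). Montanaro & Shao (2024) apply it to circuits with Hadamard gates and obtain exponential classical query lower bounds for entries of matrix functions. We borrow that device, and the reduction to a scalar recurrence used in Theorem 5.2. Their task has a prescribed answer. Our solver may return any approximate equilibrium and place its errors wherever they help, so the main step is to show that no placement helps enough. That step ends with a hypercube averaging argument in the style of Assouad (1983).

**Anchored iterations.** Our upper bound uses the proximal point method (Rockafellar, 1976) and its standard averaged gap bound (Nemirovski, 2004). Stability through early stopping is familiar from Hardt et al. (2016).

## 3 Preliminaries

A *frame* consists of a finite set of states $\omega$, a chance distribution with full support, and two signals $I(\omega)$ and $J(\omega)$. Player 1 sees $I$ and picks $a\in\{\pm1\}$. Player 2 sees $J$ and picks $b\in\{\pm1\}$. The values of the signals are the information sets. The frame is *public* if $I=J$.

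A *payoff table* gives player 1, the maximizer, the payoff
$$u(\omega,a,b)=u_0(\omega)+u_1(\omega)a+u_2(\omega)b+u_{12}(\omega)ab\in[-1,1].$$
Mixed strategies matter only through the mean bit at each information set. A *profile* is thus $z=(x,y)$ with all $x_i,y_j\in[-1,1]$, and player 1 plays $+1$ at $i$ with probability $(1+x_i)/2$. The expected payoff and the exploitability are
$$U(x,y)=\mathbb E[u_0+u_1x_I+u_2y_J+u_{12}x_Iy_J],$$
$$\mathrm{NashConv}_u(x,y)=\max_{x'}U(x',y)-\min_{y'}U(x,y').$$
A *solver* on a frame is any map $S$ from tables to profiles. It is *$\varepsilon$-accurate* if $\mathrm{NashConv}_u(S(u))\le\varepsilon$ for every table $u$.

**Norms.** With $a,b$ uniform and independent of each other and of $\omega$, put
$$\|z\|_p=\big(\tfrac12\mathbb E|x_I|^p+\tfrac12\mathbb E|y_J|^p\big)^{1/p},\qquad \|u\|_q=\big(\mathbb E|u(\omega,a,b)|^q\big)^{1/q}.$$
Both are nondecreasing in the exponent, and the exponent $\infty$ gives the largest absolute entry. We write $\langle\cdot,\cdot\rangle$ for the inner product of $\|\cdot\|_2$ on profiles. The symbols $|w|_1$ and $w\cdot w'$ denote the unweighted $\ell_1$ norm and dot product. The map $\mathrm{clip}$ truncates each coordinate to $[-1,1]$. Logarithms are natural.

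For $1\le p\le q\le\infty$, define
$$\mathrm{Lip}_{q\to p}(S)=\sup_{u\ne u'}\frac{\|S(u)-S(u')\|_p}{\|u-u'\|_q},\qquad \gamma=\max\Big\{0,\ \frac12-\frac1p,\ \frac1q-\frac12\Big\}.$$
Thus $\gamma=0$ exactly when $p\le2\le q$. The best size-independent constant is
$$\Lambda_{q\to p}(\varepsilon)=\sup_{\text{frames}}\ \inf_{S\ \varepsilon\text{-accurate}}\mathrm{Lip}_{q\to p}(S).$$
We exclude $p>q$ because there the constant is infinite even for one player (Remark A.4).

**Quantal response.** The *payoff field* of $u$ has one coordinate per information set:
$$F_u(z)=\Big(\big(-\mathbb E[u_1+u_{12}y_J\mid I=i]\big)_i,\ \big(\mathbb E[u_2+u_{12}x_I\mid J=j]\big)_j\Big).$$
The logit QRE (McKelvey & Palfrey, 1998), denoted $Q_\tau(u)$, is the unique solution of
$$z=\tanh(-F_u(z)/\tau). \tag{1}$$
Suppose each signal is uniform on $k$ values. The logit distribution of a linear payoff on $\{\pm1\}^k$ is a product distribution. Hence $Q_\tau$ gives the marginals of the QRE meta-solver run on the complete populations, with uniform anchors and temperature $\tau/k$.

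## 4 The Exponential Lower Bound

Fix $D\ge1$ and put $N=2^D$ and $k=(D+1)N$. Index $\mathbb R^N$ by $v\in\{0,1\}^D$. For $1\le t\le D$, let $H_t$ apply $\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}$ to bit $t$ of the index. These matrices are symmetric and orthogonal, and they commute. Their product $H=H_D\cdots H_1$ has all entries $\pm N^{-1/2}$ and satisfies $H^2=\mathrm{Id}$. Put $H_{D+1}=\mathrm{Id}$.

**Definition 4.1 (The frame $\mathcal B_D$).** Chance draws $(t,v,h)$ uniformly from $\{0,\dots,D\}\times\{0,1\}^D\times\{0,1,2\}$, and player 2 sees $(t,v)$. The rows below give player 1's signal. They also define a payoff table $u^{s,c}$ for each $s\in(0,1]$ and $c\in[-1,1]^N$. Here $v'$ is $v$ with bit $t+1$ set to $h$, while $s_0=s$ and $s_t=1$ for $t\ge1$.

| state | player 1 sees | payoff $u^{s,c}$ |
|---|---|---|
| $t<D$, $h\in\{0,1\}$ | $(t,v')$ | $s_t(H_{t+1})_{vv'}\,ab$ |
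| $t<D$, $h=2$ | $(t+1,v)$ | $-ab$ |
| $t=D$, $h\in\{0,1\}$ | $(D,v)$ | $ab/2$ |
| $t=D$, $h=2$ | $(0,v)$ | $-c_v\,b$ |

Write the strategies in layers, $x=(x_0,\dots,x_D)$ and $y=(y_0,\dots,y_D)$, with $x_t,y_t\in[-1,1]^N$.

**Lemma 4.2 (Residual form).** *In $\mathcal B_D$ each player has $k$ equally likely information sets, each containing three states. Put $w_t=s_tx_t$ for $t\le D$, $w_{D+1}=c$, and $r_t=H_{t+1}w_t-w_{t+1}$. Under $u^{s,c}$,*
$$U(x,y)=\frac1{3k}\sum_{t=0}^Dy_t\cdot r_t,\qquad \min_yU(x,y)=-\frac1{3k}\sum_{t=0}^D|r_t|_1. \tag{2}$$

So player 1 is asked to produce all layers of a Hadamard transform that ends at $c$, and pays the average violation. Define
$$\varepsilon_D=\frac1{120\,(D+1)\log(560(D+1))}.$$

**Theorem 4.3 (Every accurate solver is sensitive).** *Let $S$ be any $\varepsilon_D$-accurate solver on $\mathcal B_D$.*

*(i) There are tables $u^\pm$ with $\|u^+-u^-\|_\infty\le2^{-D/2}$, and an information set of player 1, at which $S(u^+)$ plays $+1$ with probability at least $0.9$ and $S(u^-)$ plays $+1$ with probability at most $0.1$.*

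*(ii) There are $\delta>0$ and tables $u^\pm$ that differ in only one state, by $\pm\delta$ in each of its four payoffs, for which the player-1 strategies returned by $S$ satisfy $|x^+-x^-|_1\ge0.9\cdot2^{D/2}\delta$.*

The proof (Appendix A) plants a random sign vector $\xi$ in layer 0 and reveals only a scaled and clipped copy of $H\xi$, as $c$. Pairing the solver's residuals with the exact intermediate transforms of $\xi$ gives a telescoping sum. That sum forces layer 0 of the solver's strategy to agree with $\xi$ on average. Flipping one sign of $\xi$ must therefore flip a decision, yet it changes each entry of $H\xi$ by only $2N^{-1/2}$. Part (ii) plants the signs at the other end.

**Corollary 4.4 (All norms).** *If $\gamma>0$ and $0<\varepsilon\le\varepsilon_D$, every $\varepsilon$-accurate solver on $\mathcal B_D$ satisfies*
$$\mathrm{Lip}_{q\to p}(S)\ \ge\ \frac{\varepsilon_D}{\varepsilon}\cdot\frac{k^\gamma}{2\sqrt{D+1}}.$$

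## 5 The Instability of the QRE and Its Repair

We first record what strong monotonicity gives. Proofs for this section are in Appendix B.

**Proposition 5.1 (Where the QRE is stable).** *On every frame, $Q_\tau$ is $(2\tau\log2)$-accurate and $\mathrm{Lip}_{2\to2}(Q_\tau)\le2/\tau$. Moreover:*

*(i) on public frames, $\mathrm{Lip}_{\infty\to\infty}(Q_\tau)\le3/\tau$;*

*(ii) if $I$ and $J$ are independent, $\mathrm{Lip}_{\infty\to\infty}(Q_\tau)\le2/\tau+4/\tau^2$;*

*(iii) on $\mathcal B_D$, $\mathrm{Lip}_{q\to p}(Q_\tau)\le(2/\tau)(12k)^\gamma$.*

Parts (i) and (ii) hold however improbable an information set is. The small probability of the information set in Theorem 4.3 therefore does not explain its sensitivity.

For $\gamma>0$ and $\varepsilon\le\varepsilon_D$, part (iii) and Corollary 4.4 show that the optimal constant on $\mathcal B_D$ is $k^\gamma/\varepsilon$, up to factors polylogarithmic in $k$. In particular, for $p=q=\infty$ the bound of Anonymous (2026) on complete populations is $O(k/\varepsilon)$. It improves to $O(\sqrt k/\varepsilon)$, and no solver improves it by a further power of $k$.

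At fixed accuracy and growing size, however, the QRE's sensitivity diverges.

**Theorem 5.2 (The QRE has no size-independent bound).** *If $\gamma>0$, then on $\mathcal B_D$*
$$\mathrm{Lip}_{q\to p}(Q_\tau)\ \ge\ e^{-3\tau(D+1)}\frac{k^\gamma}{2\sqrt{D+1}}.$$
*For each fixed $\tau<(\gamma\log2)/3$, this tends to infinity with $D$.*

The repair is to take a bounded number of strongly anchored steps. Let $z^0=0$ and define $z^t$ by
$$z^t=\mathrm{clip}\big(z^{t-1}-\tfrac12F_u(z^t)\big). \tag{3}$$
This is the saddle point of the payoff with a quadratic penalty for leaving the previous profile. The solver $P_T$ returns the average of $z^1,\dots,z^T$.

**Theorem 5.3 (Size-independent stability).** *Let $0<\varepsilon\le1$ and $T=\lceil2/\varepsilon\rceil$. On every frame, $P_T$ is $\varepsilon$-accurate and satisfies $\mathrm{Lip}_{q\to p}(P_T)\le T\,4^{\gamma T}$ for all $1\le p\le q\le\infty$.*

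Combining the bounds gives the threshold.

**Theorem 5.4 (The stability threshold).** *Fix $1\le p\le q\le\infty$. If $p\le2\le q$, then for $0<\varepsilon\le1/2$,*
$$\frac1{8\varepsilon}\le\Lambda_{q\to p}(\varepsilon)\le\frac3\varepsilon.$$
*Otherwise $\gamma>0$, and for all $\varepsilon$ sufficiently small in terms of $\gamma$,*
$$\exp\Big(\frac{\gamma}{200\,\varepsilon\log(1/\varepsilon)}\Big)\le\Lambda_{q\to p}(\varepsilon)\le\exp\Big(\frac{3\gamma}\varepsilon\Big).$$

## 6 Population Methods and Estimated Payoffs

Theorem 4.3 makes no assumption about how the solver works, so it applies to whole algorithms. Proofs for this section are in Appendix C.

**Corollary 6.1 (No end-to-end extension).** *Consider any algorithm, possibly randomized, that on every table of $\mathcal B_D$ outputs a pair of mixed strategies with expected exploitability at most $\varepsilon_D$. Its expected output profile satisfies both conclusions of Theorem 4.3.*

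One such algorithm is the anchored-QRE loop of Anonymous (2026). Run it with exact meta-games and best responses, any initialization and tie-breaking rules, and uniform mixing weight $\vartheta\in(0,1)$. At population sizes $n_1,n_2$, use the temperature $\varepsilon_D/\log(n_1n_2/\vartheta^2)$, and stop when no new strategy appears. By Corollary B.1 of that paper, it terminates with exploitability at most $\varepsilon_D$. Each round, with populations and anchors frozen, has Lipschitz constant at most $2\log(n_1n_2/\vartheta^2)/\varepsilon_D$. The whole loop reverses a decision under a payoff change of at most $2^{-D/2}$.

The finite-sample stability bound of that paper uses Hoeffding's inequality and a union bound, so it allows dependence between entries. We allow the same.

**Corollary 6.2 (Exponentially many simulations).** *Let $S$ be $\varepsilon_D$-accurate on $\mathcal B_D$, and let $n$ be an integer with $2\le n\le2^{D/2}$. There are a table $u$, an information set, and a random table with mean $u$ and possibly dependent entries in $[-2,2]$, with the following property. Let $\hat u$ be the clipped average of $n$ independent copies, and let $\pi$ be the probability that $S(\hat u)$ assigns to $+1$ at that information set. Then*
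$$\Pr[\pi\ge0.9]\ge\tfrac14\qquad\text{and}\qquad\Pr[\pi\le0.1]\ge\tfrac14.$$

In contrast, $O(\varepsilon_D^{-2}\log k)$ copies, a number polynomial in $D$, give $\|\hat u-u\|_\infty\le\varepsilon_D$ with probability $0.99$. The true exploitability is then at most $3\varepsilon_D$. Accuracy is thus exponentially cheaper than reproducible behavior. We make no such claim for errors that are independent across entries.

## A Proofs for Section 4

**Proof of Lemma 4.2.** Player 2's information set $(t,v)$ consists of the three values of $h$. Each information set of player 1 contains two states with $h\in\{0,1\}$ and one with $h=2$.

Every state has probability $1/(3k)$. For $t<D$, the two indices $v'$ are exactly the nonzero positions in row $v$ of $H_{t+1}$. The expected payoffs of the three states $(t,v,h)$ therefore sum to $y_{t,v}r_{t,v}$. For $t=D$ they sum to $y_{D,v}(x_{D,v}-c_v)=y_{D,v}r_{D,v}$. Minimizing over each $y_{t,v}\in[-1,1]$ gives the second identity. □

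Throughout this appendix,
$$K=\sqrt{2\log(560(D+1))},\qquad\sigma=\frac1K<\frac12,\qquad\beta=4e^{-K^2/2}=\frac1{140(D+1)}.$$
Note that $K^2\varepsilon_D=1/(60(D+1))$. Let $\xi$ be uniform on $\{\pm1\}^N$.

**Lemma A.1 (Tails).** *If $g$ is the dot product of $\xi$ with a Euclidean unit vector, then*
$$\mathbb E\big[|g|\,(|g|-K)_+\big]\le\beta,\qquad\mathbb E(|g|-K)_+\le\sigma\beta.$$

*Proof.* Hoeffding's inequality gives $\Pr[|g|>\lambda]\le2e^{-\lambda^2/2}$. The first expectation equals
$$\int_K^\infty(2\lambda-K)\Pr[|g|>\lambda]\,d\lambda\le\int_K^\infty4\lambda e^{-\lambda^2/2}\,d\lambda=\beta.$$
The second bound follows because $|g|\ge K$ wherever $(|g|-K)_+$ is nonzero. □

We use two random families of tables.

- **Family A:** $s=\sigma$ and $g_0=\xi$.
- **Family B:** $s=1$ and $g_0=H\xi$.

In both, put $g_{t+1}=H_{t+1}g_t$ for $0\le t\le D$, and take the table $u^{s,c}$ with $c=\mathrm{clip}(\sigma g_D)$. Each $g_t$ is an orthogonal image of $\xi$. Hence $g_t\cdot g_t=N$, and Lemma A.1 applies to each of its coordinates.

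**Lemma A.2 (Accuracy forces decoding).** *Let $S$ be $\varepsilon_D$-accurate. In either family, let $x$ be player 1's strategy in $S(u^{s,c})$ and let $w_0=sx_0$. Then*
$$\mathbb E[g_0\cdot w_0]\ge0.9\,\sigma N.$$

*Proof. Step 1: a strategy with small residuals.* For $0\le t\le D$, put
$$w_t^*=\mathrm{clip}(\sigma g_t),\qquad x_t^*=w_t^*/s_t,\qquad d_t=\sigma g_t-w_t^*.$$
The strategy $x^*$ is feasible. Only layer 0 of Family A needs checking, and there $x_0^*=\xi$.

Since $|d_{t,v}|=\sigma(|g_{t,v}|-K)_+$, Lemma A.1 gives $\mathbb E|d_{t,v}|\le\sigma^2\beta$. The residuals of $x^*$ are $r_t^*=d_{t+1}-H_{t+1}d_t$ for $t<D$, and $r_D^*=0$. Each row of $H_{t+1}$ has $\ell_1$ norm at most $\sqrt2$, so
$$\mathbb E\sum_t|r_t^*|_1\le3k\sigma^2\beta.$$

*Step 2: the solver's residuals are small.* Let $(x,y)=S(u^{s,c})$, with residuals $r_t$. By (2),
$$\varepsilon_D\ \ge\ U(x^*,y)-\min_{y'}U(x,y')\ \ge\ \frac1{3k}\sum_t\big(|r_t|_1-|r_t^*|_1\big).$$
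Taking expectations gives
$$\mathbb E\sum_t|r_t|_1\le3k(\varepsilon_D+\sigma^2\beta). \tag{4}$$

*Step 3: telescoping.* Orthogonality gives $g_{t+1}\cdot r_t=g_t\cdot w_t-g_{t+1}\cdot w_{t+1}$. Since $g_{D+1}=g_D$ and $w_{D+1}=c$,
$$g_0\cdot w_0=g_D\cdot c+\sum_{t=0}^Dg_{t+1}\cdot r_t. \tag{5}$$

*Step 4: bounding the two terms.* By Lemma A.1,
$$\mathbb E[g_D\cdot c]=\sigma N-\mathbb E[g_D\cdot d_D]\ge\sigma N(1-\beta).$$
Every residual coordinate has absolute value at most $1+\sqrt2<3$. So, however the residuals depend on $\xi$,
$$|g_{t+1,v}\,r_{t,v}|\le K|r_{t,v}|+3(|g_{t+1,v}|-K)_+.$$
Sum over the $k$ pairs $(t,v)$ and use (4) and Lemma A.1:
$$\mathbb E\Big|\sum_tg_{t+1}\cdot r_t\Big|\le3kK(\varepsilon_D+\sigma^2\beta)+3k\sigma\beta=3k\sigma(K^2\varepsilon_D+2\beta).$$
Substituting into (5), with $k=(D+1)N$,
$$\frac{\mathbb E[g_0\cdot w_0]}{\sigma N}\ge1-3(D+1)K^2\varepsilon_D-7(D+1)\beta=1-\frac1{20}-\frac1{20}.\qquad\square$$

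**Lemma A.3 (One flip).** *Suppose $f:\{\pm1\}^N\to\mathbb R^N$ satisfies $\mathbb E[\xi\cdot f(\xi)]\ge\alpha N$. Then there are a coordinate $v$ and sign vectors $\xi^\pm$, differing only at $v$, with $f_v(\xi^+)-f_v(\xi^-)\ge2\alpha$.*

*Proof.* Some $v$ has $\mathbb E[\xi_vf_v(\xi)]\ge\alpha$. This expectation is half the average, over the other coordinates, of the difference between $f_v$ at $\xi_v=1$ and at $\xi_v=-1$. □

**Proof of Theorem 4.3.** (i) In Family A, Lemma A.2 reads $\mathbb E[\xi\cdot x_0]\ge0.9N$. Lemma A.3 gives neighbors $\xi^\pm$ whose outputs satisfy $x_{0,v}^+-x_{0,v}^-\ge1.8$. Both numbers lie in $[-1,1]$, so $x_{0,v}^+\ge0.8$ and $x_{0,v}^-\le-0.8$. These give the claimed probabilities. The two tables differ only through $c^\pm=\mathrm{clip}(\sigma H\xi^\pm)$, whose coordinates differ by at most $2\sigma N^{-1/2}\le2^{-D/2}$.

(ii) In Family B, $g_D=\xi$ and $c=\sigma\xi$. Lemma A.2 reads $\mathbb E[\xi\cdot Hx_0]\ge0.9\sigma N$. Lemma A.3 gives neighbors with
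$$1.8\,\sigma\le\big(H(x_0^+-x_0^-)\big)_v\le N^{-1/2}|x_0^+-x_0^-|_1.$$
Their tables differ only in the state $(D,v,2)$, where each payoff changes by $\pm2\sigma$. Take $\delta=2\sigma$. □

**Proof of Corollary 4.4.** The solver $S'(u)=S((\varepsilon/\varepsilon_D)u)$ is $\varepsilon_D$-accurate, and its Lipschitz constant is at most $\varepsilon/\varepsilon_D$ times that of $S$. So it suffices to treat $\varepsilon=\varepsilon_D$. Each information set has weight $1/(2k)$ in the profile norm, and $\sqrt N=\sqrt{k/(D+1)}$.

If $p>2$, then $\gamma=1/2-1/p$. The pair in Theorem 4.3(i) has $\|u^+-u^-\|_q\le N^{-1/2}$, so the constant is at least
$$1.6\,(2k)^{-1/p}\sqrt N\ge\frac{k^\gamma}{\sqrt{D+1}}.$$

If $q<2$, then $\gamma=1/q-1/2$. The pair in Theorem 4.3(ii) has $\|u^+-u^-\|_q=\delta(3k)^{-1/q}$. Since $\|\cdot\|_p\ge\|\cdot\|_1$, the constant is at least
$$\frac{0.9\sqrt N}{2k}(3k)^{1/q}\ge\frac{0.45\sqrt3\,k^\gamma}{\sqrt{D+1}}\ge\frac{k^\gamma}{2\sqrt{D+1}}.\qquad\square$$

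**Remark A.4 (The case $p>q$).** Take $N$ equally likely public states and $u(\omega,a,b)=\xi_\omega a$. Accuracy $1/2$ forces $\xi\cdot x\ge N/2$. Lemma A.3 then gives a Lipschitz constant of at least $N^{1/q-1/p}/4$, which is unbounded.

## B Proofs for Section 5

**Lemma B.1 (The payoff field).** *For tables $u,u'$, profiles $z=(x,y)$ and $z'=(x',y')$, and every $m\in[1,\infty]$:*

*(a) $U(x',y)-U(x,y')=2\langle F_u(z),z-z'\rangle$;*

*(b) $\langle F_u(z)-F_u(z'),z-z'\rangle=0$;*

*(c) $\|F_u(z)-F_u(z')\|_m\le\|z-z'\|_m$;*

*(d) $\|F_u(z)-F_{u'}(z)\|_m\le2\|u-u'\|_m$.*

*Proof.* For (a), expand $U(x',y)-U(x,y)$ and $U(x,y)-U(x,y')$, and add. Exchanging $z$ and $z'$ in (a) and adding gives (b). Part (c) follows from $|u_{12}|\le1$ and conditional Jensen.

For (d), put $f=u-u'$. Then
$$f_1(\omega)+f_{12}(\omega)y_J=\sum_{a,b}\frac a2\cdot\frac{1+by_J}2\,f(\omega,a,b).$$
Its absolute value is at most twice the average of $|f(\omega,a,b)|$ over $a,b$. The same holds for player 2, and Jensen's inequality finishes the proof. □

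**Proof of Proposition 5.1.** Equation (1) has a solution by Brouwer's theorem. Let $z,z'$ be solutions for $u,u'$, so that $F_u(z)=-\tau\operatorname{artanh}z$ and likewise for $z'$. Since $\operatorname{artanh}$ has derivative at least 1, Lemma B.1(b,d) gives
$$\begin{aligned}\tau\|z-z'\|_2^2&\le\langle F_{u'}(z')-F_u(z),z-z'\rangle\\&=\langle F_{u'}(z')-F_u(z'),z-z'\rangle\le2\|u-u'\|_2\|z-z'\|_2.\end{aligned}$$
This proves uniqueness and the $2\to2$ bound.

The function $\psi(\lambda)=\int_0^\lambda\operatorname{artanh}$ is convex on $[-1,1]$, with values in $[0,\log2]$. Thus each coordinate of $(\operatorname{artanh}z)(z''-z)$ is at most $\log2$, for every profile $z''$. By Lemma B.1(a), $\mathrm{NashConv}_u(z)\le2\tau\log2$.

(i) On a public frame, (1) separates over the values of the signal. Conditioning on one value gives a frame with one information set per player. There $\|z-z'\|_\infty\le\sqrt2\|z-z'\|_2\le(2\sqrt2/\tau)\|u-u'\|_\infty$.

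(ii) By (1) and Lemma B.1(d),
$$\tau|x_i-x_i'|\le2\|u-u'\|_\infty+\mathbb E\big[|y_J-y_J'|\,\big|\,I=i\big].$$
By independence, the last term is at most $2\|z-z'\|_1\le(4/\tau)\|u-u'\|_\infty$. Player 2 is symmetric.

(iii) On $\mathcal B_D$, the two norms are uniform averages over $2k$ and $12k$ entries. If $p>2$, use $\|z\|_p\le(2k)^\gamma\|z\|_2$. If $q<2$, use $\|u\|_2\le(12k)^\gamma\|u\|_q$. All remaining comparisons follow from monotonicity in the exponent. □

**Proof of Theorem 5.2.** Choose $g_0\in\mathbb R^N$ and put $g_{t+1}=H_{t+1}g_t$. Consider the tables $u^{1,\lambda g_D}$ for $\lambda$ near 0. Let $M$ be the linear part of the residual map $x\mapsto r$. By Lemma 4.2, $F_u(z)=\frac13(-M^\top y,\ r)$.

At $\lambda=0$ the QRE is $z=0$. The Jacobian of $\tau\operatorname{artanh}z+F_u(z)$ there is $\tau\,\mathrm{Id}$ plus a skew-symmetric matrix, so it is invertible. By the implicit function theorem, the QRE is differentiable in $\lambda$. Its derivative at 0 is the unique solution of
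$$3\tau\dot x=M^\top\dot y,\qquad3\tau\dot y=-\dot r,$$
where $\dot r_t=H_{t+1}\dot x_t-\dot x_{t+1}$ and $\dot x_{D+1}:=g_D$. Eliminating $\dot y$ gives
$$9\tau^2\dot x_t+H_{t+1}\dot r_t-\dot r_{t-1}=0\quad(0\le t\le D),\qquad\dot r_{-1}:=0.$$

Try $\dot x_t=\alpha_tg_t$. Then $\dot r_t=(\alpha_t-\alpha_{t+1})g_{t+1}$, and the system holds if
$$\alpha_{t+1}+\alpha_{t-1}=(2+9\tau^2)\alpha_t,\qquad\alpha_{-1}=\alpha_0,\qquad\alpha_{D+1}=1.$$
Define $\kappa>0$ by $2\cosh\kappa=2+9\tau^2$, so that $\kappa\le3\tau$. The recurrence is solved by
$$\alpha_t=\frac{\cosh(\kappa(t+\frac12))}{\cosh(\kappa(D+\frac32))},\qquad\text{and hence}\qquad\alpha_0\ge e^{-3\tau(D+1)}.$$

Write $\dot u$ for the derivative of the table. There are two cases.

- If $p>2$, let $g_0$ be a coordinate vector. Then $\|\dot u\|_q\le N^{-1/2}$ and $\|\dot z\|_p\ge\alpha_0(2k)^{-1/p}$.
- If $q<2$, let $g_D$ be a coordinate vector. Then $\|\dot u\|_q=(3k)^{-1/q}$ and $\|\dot z\|_p\ge\|\dot z\|_1\ge\alpha_0\sqrt N/(2k)$.

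In both cases the ratio is at least $\alpha_0k^\gamma/(2\sqrt{D+1})$. Divergence follows from $k\ge2^D$. □

**Proof of Theorem 5.3.** By Lemma B.1(c), the right side of (3) is a $\frac12$-contraction in $z^t$. So $z^t$ exists and is unique. The map $\mathrm{clip}$ is the metric projection onto the cube of profiles in $\|\cdot\|_2$, and it is nonexpansive in every $\|\cdot\|_m$.

*Step 1: accuracy.* For any profile $z$, the projection inequality gives
$$\langle F_u(z^t),z^t-z\rangle\le2\langle z^{t-1}-z^t,z^t-z\rangle\le\|z^{t-1}-z\|_2^2-\|z^t-z\|_2^2.$$
The sum over $t$ is at most $\|z\|_2^2\le1$. Since $U$ is affine in each strategy, Lemma B.1(a) shows that the average profile has exploitability at most $2/T\le\varepsilon$.

*Step 2: the exponents 1 and $\infty$.* Run (3) on $u$ and on $u'$, and let $\Delta^t$ be the difference of the iterates. By Lemma B.1(c,d),
$$\|\Delta^t\|_m\le\|\Delta^{t-1}\|_m+\tfrac12\|\Delta^t\|_m+\|u-u'\|_m.$$
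Induction gives $\|\Delta^t\|_m\le(2^{t+1}-2)\|u-u'\|_m$. Since $T\ge2$, we get $\mathrm{Lip}_{m\to m}(P_T)\le T2^T$ for every $m$.

*Step 3: the exponent 2.* Metric projections onto convex sets are firmly nonexpansive. Writing $z'^t$ for the iterates on $u'$ and using Lemma B.1(b,d),
$$\begin{aligned}\|\Delta^t\|_2^2&\le\big\langle\Delta^t,\ \Delta^{t-1}-\tfrac12\big(F_u(z^t)-F_{u'}(z'^t)\big)\big\rangle\\&\le\|\Delta^t\|_2\big(\|\Delta^{t-1}\|_2+\|u-u'\|_2\big).\end{aligned}$$
Hence $\|\Delta^t\|_2\le t\|u-u'\|_2$, and $\mathrm{Lip}_{2\to2}(P_T)\le T$.

*Step 4: interpolation.* Let $m$ be the point of $[p,q]$ nearest to 2, so that $|1/m-1/2|=\gamma$. By Rademacher's theorem, $P_T$ is differentiable almost everywhere. Its Jacobian has operator norm at most $T$ from $L_2$ to $L_2$. It has norm at most $T2^T$ from $L_1$ to $L_1$ and from $L_\infty$ to $L_\infty$. For a real matrix, these three norms are unchanged over complex scalars. The Riesz–Thorin theorem therefore bounds its $L_m\to L_m$ norm by
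$$T^{1-2\gamma}(T2^T)^{2\gamma}=T\,4^{\gamma T}.$$
The set of tables is a convex body. Integrating along almost every segment and using continuity gives the same bound on $\mathrm{Lip}_{m\to m}(P_T)$. Finally, $\mathrm{Lip}_{q\to p}\le\mathrm{Lip}_{m\to m}$ because $p\le m\le q$. □

**Proof of Theorem 5.4.** Suppose $p\le2\le q$. Proposition 5.1 with $\tau=\varepsilon/(2\log2)$ gives the upper bound, since $4\log2<3$. For the lower bound, take one state and the tables $u^\pm=\pm2\varepsilon a$. Accuracy forces $x^+\ge1/2$ and $x^-\le-1/2$. The outputs are thus at distance at least $1/2$, while the tables are at distance $4\varepsilon$.

Suppose $\gamma>0$. Theorem 5.3 gives the upper bound for small $\varepsilon$, since $2\log4<3$. For the lower bound, choose
$$D+1=\Big\lfloor\frac1{120\,\varepsilon\log(1/\varepsilon)}\Big\rfloor.$$
For small $\varepsilon$ we have $D\ge1$ and $560(D+1)\le1/\varepsilon$, so $\varepsilon\le\varepsilon_D$. Corollary 4.4 gives $\Lambda_{q\to p}(\varepsilon)\ge2^{\gamma D}/(2\sqrt{D+1})$. The claim follows because $(\log2)/120>1/200$. □

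## C Proofs for Section 6

**Proof of Corollary 6.1.** Let $S(u)$ be the expected profile of the output on $u$. Exploitability is a maximum of affine functions of the profile, so it is convex. By Jensen's inequality, $S$ is $\varepsilon_D$-accurate, and Theorem 4.3 applies. □

**Proof of Corollary 6.2.** Take $u^\pm$ and the information set from Theorem 4.3(i). Let $\chi$ be Bernoulli with mean $1/n$, and let the random table be
$$u^-+n\chi\,(u^+-u^-).$$
Its mean is $u:=u^+$. Its entries lie in $[-2,2]$ because $n\|u^+-u^-\|_\infty\le1$.

The average of $n$ copies equals $u^-$ when no copy has $\chi=1$, which has probability $(1-1/n)^n\ge1/4$. It equals $u^+$ when exactly one copy does, which has probability $(1-1/n)^{n-1}\ge1/4$. Clipping changes neither table. □

## D Conclusion

For depth-two zero-sum games with binary actions, size-independent stability at a cost polynomial in $1/\varepsilon$ is possible exactly when $p\le2\le q$. In that range the QRE is optimal up to a constant factor. Outside it, correlated private signals force every accurate solver, including every accurate PSRO variant, to be exponentially sensitive on some game. Our upper and lower bounds there differ by a factor $O(\log(1/\varepsilon))$ in the exponent, and we leave that gap open.
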